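# The detection boundary for higher-order coordination in logistic neuronal networks with slowly fading memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous spiking that remains after conditioning on ensemble history is commonly attributed to unobserved input, although the true length of the network's memory is unknown. We determine how much apparent coordination the omitted history can produce. The null model is a stationary network of $C\ge2$ conditionally independent logistic neurons with no hidden units and any finite lag. The absolute weights onto each neuron sum to at most $J$, and weights at lag $\ell$ are bounded by a fixed envelope $\rho_\ell\downarrow0$ with $\limsup\ell\rho_\ell=\infty$. We measure $r^{\text{th}}$-order coordination by the mean absolute conditional central moment of $r$ neurons. The single-trial detection boundary is then exactly $a_rm_J^r$, where $a_r$ is the largest possible value of the measure and $m_J$ is the largest root of $m=\tanh(Jm/4)$. Above the boundary, an explicit test with guaranteed level detects every stationary ergodic alternative. At or below it, some alternatives cannot be detected by any valid test at any recording length. Hence all nonzero coordination is detectable if and only if $J\le4$. The lower bound follows from an imitation theorem: for $J>4$, null networks with long memory approximate a noisy copy of *every* stationary spiking process on any finite window. With $J$ unrestricted, they approximate every stationary spiking process.

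## Author summary

When neurons spike together more often than their recent activity predicts, one suspects a shared unrecorded input. Another explanation is feedback from the recorded neurons themselves, acting through many weak connections at long delays. For logistic networks with slowly fading memory, we find exactly how much coordination this feedback can counterfeit. Up to a critical total connection strength, the counterfeit vanishes uniformly as more history is modeled. Beyond that strength, the network can store an arbitrarily complicated pattern in its own activity and replay it as if it came from outside.

## Introduction

Point process generalized linear models (GLMs) describe each neuron's spiking as a function of past ensemble activity [1, 2]. They give a natural definition of chance synchrony, namely the synchrony of neurons that are independent given that history. Kass et al. [3] test for departures from this baseline with log-linear models, and Ba et al. [4] model each simultaneous spiking event as a mark. Mukherjee and Babadi [5] extend the marked formulation to single trials and to coordination of any order. They interpret coordination that disappears after conditioning on history as endogenous, and coordination that persists as exogenous.

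This interpretation depends on having conditioned on enough history. In practice the lag is chosen by the analyst, and longer lags are neglected because their individual weights are small. It is therefore important to know whether a single trial can establish exogenous coordination when the true lag is unknown, and how strong that coordination must be.

Several lines of work suggest caution. Decompositions of spiking variability are not identifiable without assumptions [6]. Conditional independence given a continuous variable cannot be tested without restrictions [7], and recent tests for time series assume weak temporal dependence [8]. For linear Hawkes processes, slow excitation is confounded with the baseline rate [9], and some self-exciting processes are exactly Cox processes [10]. The closest precedent for our approach is due to Bickel and Bühlmann [11], who showed that the closure of the linear time series is unexpectedly large and deduced limits on testing linearity. For binary processes, contraction conditions ensure that the remote past is forgotten [12], while Bramson and Kalikow [13] showed that long memory can sustain several phases. These results do not say which spiking statistics a pairwise network can generate, or where detection of coordination becomes possible.

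We answer the detection question for logistic networks with bounded total weight and slowly fading memory. We obtain the exact boundary at every order of coordination and every coupling strength, including the critical one. We also show that the supercritical networks can imitate binary input with arbitrary statistics. The main new step is algebraic: after a negligible modification, any periodic spiking pattern is, up to time shifts, the unique minimizer of a shift-invariant quadratic energy.

## Materials and methods

This section defines the null model, the measure of coordination and the test. Table 1 collects the notation. All proofs are in S1 Appendix.

**Table 1. Key notation**

| Notation | Definition |
|---|---|
| $\mathbf n_t\in\{0,1\}^C$ | Ensemble spiking in bin $t$ |
| $\lambda_t^{(c)}$ | Spiking probability of neuron $c$ given the entire past |
| $J$, $\rho_\ell$ | Bounds on total weight and on individual weights at lag $\ell$ |
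| $\mathcal G_J$ | Stationary laws of the null networks |
| $m_J$ | Largest root of $m=\tanh(Jm/4)$ |
| $K_S^{(k)}$, $K_S$ | Coordination of the set $S$ given $k$ past bins, or the entire past |
| $a_r$ | Largest possible coordination of $r$ neurons |

### Null model of endogenous activity

Fix $C\ge2$ and let $\sigma(h)=1/(1+e^{-h})$. In a *network* with lag $p$, the neurons are independent given the past and spike with probabilities

$$
\lambda_t^{(c)}=\sigma\Big(\mu^{(c)}+\sum_{\ell=1}^p\sum_{d=1}^C\theta_\ell^{(c,d)}n_{t-\ell}^{(d)}\Big).\tag{1}
$$

All spiking patterns have positive conditional probability, so a network has a unique stationary law, which is ergodic. It is a special case of the multinomial GLM of [5], in which the log-odds of each mark is the sum of its neurons' log-odds. Its exogenous factors therefore vanish at every order.

Throughout, $\rho$ is a fixed positive nonincreasing sequence with

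$$
\rho_\ell\to0,\qquad \limsup_{\ell\to\infty}\ell\rho_\ell=\infty.\tag{2}
$$

An example is $\rho_\ell=A\ell^{-a}$ with $0<a<1$. The null class $\mathcal G_J$ consists of the stationary laws of all networks, with any finite lag and any real baselines, such that

$$
\max_c\sum_{\ell,d}|\theta_\ell^{(c,d)}|\le J,\qquad |\theta_\ell^{(c,d)}|\le\rho_\ell.\tag{3}
$$

We say that stationary laws converge if, for every $T$, the laws of $(\mathbf n_1,\dots,\mathbf n_T)$ converge. Since the alphabet is finite, this is convergence in total variation (TV) on each window.

### Measuring coordination given ensemble history

For a set $S$ of $r\ge2$ neurons and a law $Q$ of a binary pattern $x$, let

$$
\kappa_S(Q)=\mathbb E_Q\prod_{c\in S}\big(x^{(c)}-\mathbb E_Qx^{(c)}\big),\qquad a_r=\max_Q|\kappa_S(Q)|.
$$

The law $Q$ is a product law exactly when all these moments vanish. The uniform law on patterns of even parity gives $a_r\ge2^{-r}$, and Hölder's inequality then gives $a_2=1/4$ and $a_3=1/8$.

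Write $w_t=(\mathbf n_{t-1},\dots,\mathbf n_{t-k})$. For a stationary process, define

$$
K_S^{(k)}=\mathbb E\,\big|\kappa_S\big(\text{law of }\mathbf n_t\text{ given }w_t\big)\big|,\qquad K_S=\lim_{k\to\infty}K_S^{(k)}.\tag{4}
$$

By martingale convergence, the limit exists and equals the same quantity given the entire past. Every null network has $K_S=0$.

Since $|\kappa_S|\le1$, the quantity $K_S^{(k)}$ is a continuous function of the law of $k+1$ consecutive bins. Its estimate $\widehat K_S^{(k)}$ is that function evaluated at the empirical law of the $T-k$ observed blocks.

### Statistical inference with unknown memory

Starting from $D_0=1$ and $B_0=0$, define

$$
D_{j+1}=\tanh(JD_j/4),\qquad B_{j+1}=2+JB_j/4.
$$

Then $D_j\downarrow m_J$. Also set

$$
\delta_{j,k}=\tfrac12B_j\sqrt{CJ\rho_k},\qquad 
\varepsilon_{j,k}=(r+2)\Big(r\delta_{j,k}+\sqrt{2^{Ck+r}/(T-k)}\Big).\tag{5}
$$

**Algorithm 1. Test for coordination of the set $S$**

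*Input:* $\mathbf n_1,\dots,\mathbf n_T$; $S$; $J$; $\rho$; level $\alpha\in(0,1)$.

1. Fix $k_1<k_2<\cdots$, independently of $T$ and the data, with $\delta_{j,k_j}\le4^{-j}$.
2. For each $j\ge1$ with $k_j<T$, compute $\widehat K_S^{(k_j)}$.
3. Reject if $\widehat K_S^{(k_j)}>a_rD_{j+1}^r+2^j\varepsilon_{j,k_j}/\alpha$ for some such $j$.

## Results

### The detection boundary

**Theorem 1.** *Let $C\ge2$ and $0<J<\infty$, and let $\rho$ satisfy (2). For a set $S$ of $r\ge2$ neurons, put $K^*=a_rm_J^r$.*

*(i) For every $T$, Algorithm 1 rejects with probability at most $\alpha$ under every law in $\mathcal G_J$. Under every stationary ergodic process with $K_S>K^*$, it almost surely rejects for all large $T$.*

*(ii) For every $K\in[0,K^*]$ there is a process, independent and identically distributed across bins, with $K_S=K$ and the following property. For every $T$, every test based on $T$ bins that has level $\alpha$ over $\mathcal G_J$ has power at most $\alpha$ against it.*

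*(iii) The supremum of $K_S^{(k)}$ over $\mathcal G_J$ is at least $K^*$ for every $k$, and it converges to $K^*$ as $k\to\infty$.*

The number $m_J$ is the spontaneous magnetization of the Curie–Weiss model at inverse temperature $J/4$ [14]. It is zero exactly when $J\le4$. Thus, within the class (3), all nonzero coordination is detectable if and only if $J\le4$.

As $J\downarrow4$, the boundary satisfies $K^*\sim a_r\big(3(J-4)/4\big)^{r/2}$. For $J=5,6,8$, the values of $m_J$ are about $0.71$, $0.86$ and $0.96$. At $J=8$, the pairwise boundary is already about 92% of the largest possible coordination.

### Imitation of arbitrary input by pairwise feedback

The lower bounds follow from a more general statement.

**Theorem 2.** *Let $C\ge2$ and $0<J<\infty$, and let $\rho$ satisfy (2). Let $(\xi_t)$ be any stationary process with values in $\{0,1\}^C$. Given $\xi$, let the variables $n_t^{(c)}$ be independent, with*

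$$
\mathbb P\big[n_t^{(c)}=1\mid\xi\big]=\frac{1-m_J}2+m_J\,\xi_t^{(c)}.\tag{6}
$$

*Then the law of $(\mathbf n_t)$ is a limit of laws in $\mathcal G_J$.*

Eq. (6) describes unconnected neurons driven by an exogenous input, which may have dependence of any order across neurons and time. The imitating networks have no input, hidden neurons or higher-order terms. They are observed in their unique stationary state, so no pattern is supplied through an initial condition.

**Corollary 1.** *For $C\ge2$ and $\rho$ satisfying (2), every stationary law on $(\{0,1\}^C)^{\mathbb Z}$ is a limit of laws in $\bigcup_J\mathcal G_J$.*

The construction also applies to spatiotemporal versions of pairwise maximum entropy models [15, 16]. By such a model we mean a stationary law that maximizes the entropy rate minus the expectation of a fixed polynomial, of degree at most two, in finitely many spike variables.

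**Corollary 2.** *For $C\ge2$, every stationary law on $(\{0,1\}^C)^{\mathbb Z}$ is a limit of pairwise maximum entropy models.*

### The role of the envelope

Both parts of (2) matter. Suppose first that $\rho$ is summable. The contribution of lags beyond $k$ to the log-odds then lies in a fixed interval of length at most $C\sum_{\ell>k}\rho_\ell$. The argument of Lemma 2 gives boundary zero for every $J$.

Suppose instead that $\rho$ is bounded below. Let two neurons receive a fixed positive weight from $n_{t-p}^{(1)}$ and no other input. For $p>k$, the pattern $\mathbf n_t$ is independent of $w_t$, and the two neurons have a positive covariance that does not depend on $p$. Spurious coordination then occurs at every $J>0$. Under (2), no single remote connection has this effect, and the imitation is collective.

## Discussion and concluding remarks

### Relations to other analyses of coordinated spiking

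Theorem 1 does not conflict with limiting distributions derived for a correctly specified lag, as in [5]. It describes what remains valid when the lag is unknown. Part (ii) applies to any test whose null hypothesis contains $\mathcal G_J$. Part (i) concerns $\mathcal G_J$ itself, and does not cover null hypotheses that leave lower-order coordination free.

Part (iii) concerns analyses with a fixed lag $k$. For $J>4$, some null networks have $K_S^{(k)}$ arbitrarily close to $K^*$ or larger. They are ergodic, so a longer recording only estimates this spurious coordination more precisely.

### Insights into coordinated network activity

The imitating network divides time into residue classes modulo a period $L$. Excitation at multiples of $L$ makes each class bistable when $J>4$. An arbitrarily weak additional pairwise coupling then selects one pattern of high and low states. Over a short window, that pattern is indistinguishable from an input. By Corollaries 1 and 2, no test on a fixed window can refute pairwise models of unrestricted lag and strength with power above its level.

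### Limitations and extensions

The imitating network depends on the window, and its lag is much longer than that window. We give no useful bound on this lag. The boundary is also a worst case over baselines, attained with spiking probabilities near $(1\pm m_J)/2$, and a cap on spiking probabilities could lower it. The lower bound uses the logistic link. Algorithm 1 requires $J$ and $\rho$, and we make no claim that it is efficient. Other links, and nonsummable envelopes with $\ell\rho_\ell$ bounded, remain open.

## Supporting information

### S1 Appendix. Proofs

#### A. Confinement of the remote history

The first lemma uses upper and lower bounding processes, an idea from exact sampling [17].

**Lemma 1.** *Fix a network in $\mathcal G_J$, $j\ge0$ and $k\ge1$. There are intervals $\Lambda^{(c)}(w)\subset[0,1]$ of length at most $D_{j+1}$, indexed by neurons $c$ and $k$-bin histories $w$, such that*

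$$
\mathbb E\,\mathrm{dist}\big(\lambda_t^{(c)},\Lambda^{(c)}(w_t)\big)\le\delta_{j,k}.
$$

*Proof.* Realize the stationary process as $n_t^{(c)}=\mathbb 1\{e_t^{(c)}\le h_t^{(c)}\}$. Here $h_t^{(c)}$ is the argument of $\sigma$ in (1), and the $e_t^{(c)}$ are independent standard logistic variables, with $e_t$ independent of everything before $t$. We use the elementary bounds

$$
0\le\sigma'\le\tfrac14,\qquad \sigma(h+x)-\sigma(h)\le\tanh(x/4)\quad(x\ge0).\tag{7}
$$

*Bounding processes.* Write $\theta=\theta_+-\theta_-$ for the decomposition into positive and negative parts. Start with $x^{0,-}\equiv0$ and $x^{0,+}\equiv1$, and define

$$
h_t^{j,\pm,(c)}=\mu^{(c)}+\sum_{\ell,d}\Big(\theta_{\ell,+}^{(c,d)}x_{t-\ell}^{j,\pm,(d)}-\theta_{\ell,-}^{(c,d)}x_{t-\ell}^{j,\mp,(d)}\Big),\qquad
x_t^{j+1,\pm,(c)}=\mathbb 1\{e_t^{(c)}\le h_t^{j,\pm,(c)}\}.
$$

By induction, $x^{j,-}\le n\le x^{j,+}$. Each $x_t^{j,\pm}$ is a stationary function of finitely many $e_s$ with $s\le t$. We have $h^{j,+}-h^{j,-}=\sum|\theta|(x^{j,+}-x^{j,-})$, so (7) and the concavity of $\tanh$ on $[0,\infty)$ give, inductively,

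$$
\mathbb E\big[x_t^{j,+,(c)}-x_t^{j,-,(c)}\big]\le D_j.\tag{8}
$$

*Influence of one bin.* Replace $e_s$ by an independent copy, and let $\Delta$ denote the resulting change in a variable. Condition on the copy and on $(e_v)_{v\le s}$. We claim that the conditional expectation of

$$
|\Delta x_{s+u}^{j,+,(c)}|+|\Delta x_{s+u}^{j,-,(c)}|
$$

is at most $\iota_j^{(c)}(u)$, where $\iota_0\equiv0$ and

$$
\iota_{j+1}^{(c)}(u)=
\begin{cases}
0,&u<0,\\
2,&u=0,\\
\frac14\sum_{\ell,d}|\theta_\ell^{(c,d)}|\,\iota_j^{(d)}(u-\ell),&u\ge1.
\end{cases}
$$

Only $u\ge1$ needs an argument. In that case $e_{s+u}$ is independent of the conditioning and of both versions of the fields, and its components have density at most $1/4$. Moreover,

$$
|\Delta h^{j,+}|+|\Delta h^{j,-}|\le\sum|\theta|\big(|\Delta x^{j,+}|+|\Delta x^{j,-}|\big).
$$

This proves the claim by induction. Summing the recursion gives $\sum_u\iota_j^{(c)}(u)\le B_j$.

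*Concentration.* Fix $t$ and $c$. Let $F$ and $F^\pm$ be the contributions of lags $\ell>k$ to $h_t^{(c)}$ and $h_t^{j,\pm,(c)}$. Then $F^-\le F\le F^+$, and (8) gives $\mathbb EF^+-\mathbb EF^-\le JD_j$.

Reveal the $e_s$ in time order. The martingale increment of $F^\pm$ at time $s$ is bounded in absolute value by

$$
b_s=\sum_{\ell>k,\,d}|\theta_\ell^{(c,d)}|\,\iota_j^{(d)}(t-\ell-s).
$$

By (3), $b_s\le C\rho_kB_j$ and $\sum_sb_s\le JB_j$. Hence $\operatorname{Var}F^\pm\le CJ\rho_kB_j^2$.

Write $h_t^{(c)}=g(w_t)+F$ and set

$$
\Lambda^{(c)}(w)=\big[\sigma(g(w)+\mathbb EF^-),\ \sigma(g(w)+\mathbb EF^+)\big].
$$

By (7), its length is at most $\tanh(JD_j/4)=D_{j+1}$. The distance from $\lambda_t^{(c)}$ to $\Lambda^{(c)}(w_t)$ is at most $\frac14\sum_\pm|F^\pm-\mathbb EF^\pm|$, whose mean is at most $\delta_{j,k}$. ∎

#### B. Validity and consistency of the test

**Lemma 2.** *Under every law in $\mathcal G_J$, for $j\ge0$ and $1\le k<T$,*

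$$
\mathbb E\big(\widehat K_S^{(k)}-a_rD_{j+1}^r\big)_+\le\varepsilon_{j,k}.
$$

*Proof.* All pattern laws in this proof are restricted to $S$. We need two facts about $\kappa_S$.

First, changing the integrating law and then each of the $r$ means gives

$$
|\kappa_S(Q)-\kappa_S(Q')|\le(r+2)\,\mathrm{TV}(Q,Q').\tag{9}
$$

Second, suppose that $Q$ is a mixture of product laws whose success probabilities satisfy $\lambda^{(c)}\in[l_c,l_c+d_c]$, with $d_c\le D$. Then

$$
\kappa_S(Q)=\mathbb E\prod_{c\in S}\big(\lambda^{(c)}-\mathbb E\lambda^{(c)}\big)=\Big(\prod_{c\in S}d_c\Big)\kappa_S(Q^\circ),\tag{10}
$$

where $Q^\circ$ is the mixture with probabilities $(\lambda^{(c)}-l_c)/d_c$. If some $d_c=0$, then $\kappa_S(Q)=0$. In either case $|\kappa_S(Q)|\le a_rD^r$.

Let $T_w$ count the times $t\in\{k+1,\dots,T\}$ with $w_t=w$. When $T_w>0$, define three laws by averaging over those times:

- $\widehat Q_w$ is the empirical law of the observed patterns.
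- $\overline Q_w$ is the average of the product laws with probabilities $\lambda_t^{(c)}$.
- $\widetilde Q_w$ is the same average after projecting each $\lambda_t^{(c)}$ onto $\Lambda^{(c)}(w)$.

By (10), $|\kappa_S(\widetilde Q_w)|\le a_rD_{j+1}^r$. Lemma 1 gives

$$
\mathbb E\sum_w\frac{T_w}{T-k}\,\mathrm{TV}(\overline Q_w,\widetilde Q_w)\le r\delta_{j,k}.
$$

For each pattern $x$, the quantity $T_w(\widehat Q_w(x)-\overline Q_w(x))$ is a sum of martingale differences. Its second moment is at most the expected number of occurrences of $(w,x)$, and these expected numbers sum to $T-k$. The Cauchy–Schwarz inequality over the $2^{Ck+r}$ pairs $(w,x)$ gives

$$
\mathbb E\sum_w\frac{T_w}{T-k}\,\mathrm{TV}(\widehat Q_w,\overline Q_w)\le\sqrt{\frac{2^{Ck+r}}{T-k}}.
$$

Since $\widehat K_S^{(k)}=\sum_w\frac{T_w}{T-k}|\kappa_S(\widehat Q_w)|$, the lemma follows from (9). ∎

*Proof of Theorem 1(i).* By Lemma 2 and Markov's inequality, the $j^{\text{th}}$ comparison rejects with null probability at most $\alpha2^{-j}$. These bounds sum to at most $\alpha$.

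Now take a stationary ergodic process with $K_S>K^*$. As $j\to\infty$, we have $K_S^{(k_j)}\to K_S$, $D_{j+1}\to m_J$ and $2^j\delta_{j,k_j}\to0$. Hence some $j$ satisfies

$$
K_S^{(k_j)}>a_rD_{j+1}^r+2^j(r+2)r\,\delta_{j,k_j}/\alpha.
$$

As $T\to\infty$, the $j^{\text{th}}$ threshold converges to the right side. By the ergodic theorem, $\widehat K_S^{(k_j)}$ converges almost surely to the left side. ∎

#### C. Networks with an explicit stationary law

The next lemma identifies certain networks with the systematic-scan Gibbs sampler [18] of an Ising model on a ring.

**Lemma 3.** *Consider a network with lag $N-1$ and $\theta_\ell^{(c,d)}=\theta_{N-\ell}^{(d,c)}$. In its stationary state, $N$ consecutive bins have the law*

$$
\pi(x)\propto\exp\Big(\sum_{t,c}\mu^{(c)}x_t^{(c)}+\frac12\sum_{t,c,d}\sum_{\ell=1}^{N-1}\theta_\ell^{(c,d)}x_t^{(c)}x_{t-\ell}^{(d)}\Big),\tag{11}
$$

*where time indices are taken modulo $N$.*

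*Proof.* The exponent has no interaction within a bin. By the symmetry of $\theta$, the conditional law of $x_t$ given the other bins is the product law in (1).

Suppose that $(\mathbf n_1,\dots,\mathbf n_N)\sim\pi$. Drawing $\mathbf n_{N+1}$ from (1) resamples site $1$ given the other sites, so $(\mathbf n_{N+1},\mathbf n_2,\dots,\mathbf n_N)\sim\pi$. Since $\pi$ is rotation invariant, $(\mathbf n_2,\dots,\mathbf n_{N+1})\sim\pi$. Thus $\pi$ is invariant for the chain of $N$-blocks, whose invariant law is unique. ∎

#### D. Selecting a pattern with a quadratic energy

A rotation-invariant quadratic energy sees only means and pair correlations. The next lemma shows that these suffice to single out a dense family of patterns. The idea is to make an integer-valued linear filter convert the pattern into a single pulse.

**Lemma 4.** *Let $C\ge2$, let $\xi$ be stationary with values in $\{0,1\}^C$, and fix $T\ge1$ and $\epsilon>0$. There are $L\ge T$, an array $z\in\{0,1\}^{\mathbb Z_L\times C}$, and a rotation-invariant polynomial $H$ of degree at most two on $\mathbb R^{\mathbb Z_L\times C}$ such that:*

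*(a) the empirical law of the cyclic $T$-blocks of $z$ is within $\epsilon$ in TV of the law of $(\xi_1,\dots,\xi_T)$;*

*(b) on binary arrays, $H$ takes nonnegative integer values and vanishes exactly at the rotations of $z$.*

*Proof.* Concatenate many independent long segments of $\xi$. By stationarity and the law of large numbers, this yields a word whose $T$-block frequencies are as close as desired to those of $\xi$. Its length $\ell_0$ can be taken arbitrarily large. Changing one symbol, we may assume that neuron 1 spikes in its first bin. Encode row $c$ of the word as a polynomial $\phi_c(X)$ with coefficients in $\{0,1\}$, so that $\deg\phi_c<\ell_0$ and $\phi_1(0)=1$.

*Step 1: making two rows coprime.* Let $q$ be a large power of two and put $U=\sum_{i<q}X^{i\ell_0}$. Modulo 2, we have $U=(1+X^{\ell_0})^{q-1}$.

The polynomial $P=\phi_1\cdot(1+X^{\ell_0})$ has degree less than $2\ell_0$ and constant term 1. Hence $X$ is invertible in $\mathbb F_2[X]/(P)$. There is therefore a polynomial $u$, with coefficients in $\{0,1\}$ and degree less than $2\ell_0$, such that

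$$
f_2:=\phi_2U+X^{q\ell_0}u\equiv1\pmod{2,\,P}.
$$

Set $f_c=\phi_cU$ for $c\ne2$. The $f_c$ encode a binary word of length $L_0=(q+2)\ell_0$.

Modulo 2, every irreducible factor of $f_1$ divides $P$, so it does not divide $f_2$. Since $f_1$ is monic, a nonconstant common factor over $\mathbb Q$ could be taken monic in $\mathbb Z[X]$ and would remain a nonconstant common factor modulo 2. Thus $f_1$ and $f_2$ are coprime over $\mathbb Q$. Clearing denominators gives

$$
A_1f_1+A_2f_2=b\tag{12}
$$

for some $A_1,A_2\in\mathbb Z[X]$ and some integer $b\ge1$.

*Step 2: obtaining an integer inverse.* Choose a large prime $L>\max(b^{L_0},L_0)$. Put

$$
h=\lfloor(L-1)/L_0\rfloor,\qquad V=\sum_{i<h}X^{iL_0},\qquad z^{(c)}=f_cV.
$$

These polynomials encode a binary array $z$ of length $L$. Apart from a fraction of at most $2/(q+2)+L_0/L$ of its bins, it consists of copies of the original word. Hence (a) holds when $\ell_0$, $q$ and $L$ are large enough.

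Let $\Phi=1+X+\dots+X^{L-1}$. We claim that $z^{(1)}$, $z^{(2)}$ and $\Phi$ generate the unit ideal of $\mathbb Z[X]$. Otherwise they lie in a maximal ideal. Let $\mathbb F$ be its residue field and $\zeta$ the image of $X$, so that $\zeta^L=1$. There are two cases.

- If $\zeta=1$, then $\Phi(\zeta)=0$ shows that $\mathbb F$ has characteristic $L$. Thus $V(\zeta)=h\ne0$.
- If $\zeta\ne1$, then $\zeta$ has order $L$. Since $0<hL_0<L$, we have $V(\zeta)(\zeta^{L_0}-1)=\zeta^{hL_0}-1\ne0$.

In both cases $|\mathbb F|\ge L$ and $f_1(\zeta)=f_2(\zeta)=0$. By (12), the characteristic of $\mathbb F$ divides $b$. The field is generated by $\zeta$, a root of the monic polynomial $f_1$, so $|\mathbb F|\le b^{L_0}<L$. This contradiction proves the claim.

Modulo $X^L-1$, every multiple of $\Phi$ is an integer multiple of $\Phi$. Hence there are integer filters $G_1,G_2$ on $\mathbb Z_L$ and an integer $g$ with

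$$
G_1*z^{(1)}+G_2*z^{(2)}+g\mathbf 1=\mathbb 1_{\{0\}},\tag{13}
$$

where $*$ is cyclic convolution.

*Step 3: the energy.* For an array $v$, put $y=G_1*v^{(1)}+G_2*v^{(2)}+g\mathbf 1$ and

$$
H(v)=\sum_iy_i(y_i-1)+\Big(\sum_iy_i-1\Big)^2+\sum_c\big\|v^{(c)}-z^{(c)}*y\big\|^2.
$$

This polynomial is rotation invariant and has degree at most two. If $v$ is binary, then $y$ is integer valued, and each of the three terms is a nonnegative integer. The first two vanish exactly when $y=\mathbb 1_{\{i\}}$ for some $i$. The third then vanishes exactly when $v$ is $z$ rotated by $i$. Conversely, (13) shows that $H$ vanishes at every rotation of $z$. ∎

#### E. Proof of Theorem 2

For $J\le4$, Eq. (6) describes independent fair coins, and the network with all parameters zero suffices. Let $J>4$. Fix $T$ and $\epsilon$, and take $L,z,H$ from Lemma 4. Choose $\beta\in(1,J/4)$ and write $m=m_{4\beta}>0$.

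*The free energy.* For $s\in[-1,1]^{\mathbb Z_L\times C}$ and $\eta>0$, define

$$
\Psi(s)=\frac\beta2\|s\|^2-\eta H\Big(\frac{\mathbf 1+s/m}2\Big),\qquad
\mathcal F(s)=\Psi(s)-\sum_{i,c}I\big(s_i^{(c)}\big),
$$

where $I(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$.

The function $\beta s^2/2-I(s)$ is maximized on $[-1,1]$ exactly at $\pm m$. So at $\eta=0$, the maximizers of $\mathcal F$ are the arrays $m(2v-\mathbf 1)$ with $v$ binary. By compactness, all maximizers approach this finite set as $\eta\downarrow0$.

Comparison with $m(2z-\mathbf 1)$ shows that every maximizer $s$ for $\eta>0$ satisfies $H((\mathbf 1+s/m)/2)\le0$. Now $H$ is continuous and is at least 1 at binary arrays other than the rotations of $z$. We can therefore fix $\eta>0$ so small that both of the following hold:

- Every maximizer of $\mathcal F$ is within $\epsilon/(TC)$, in supremum norm, of a rotation of $m(2z-\mathbf 1)$.
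- Every row of the constant Hessian of $\Psi$ has absolute sum at most $J/4$.

*The network.* Let $N=ML$. For a binary array $x$ on $\mathbb Z_N$, put

$$
\bar s_i^{(c)}=\frac1M\sum_{t\equiv i\ (\mathrm{mod}\ L)}\big(2x_t^{(c)}-1\big),\qquad 
\tilde\pi(x)\propto e^{M\Psi(\bar s)}.
$$

The exponent is a rotation-invariant quadratic polynomial in $x$. The coefficient of a product of two distinct variables is $4/M$ times the corresponding entry of the Hessian of $\Psi$. Squares of variables are linear terms, since $x$ is binary.

Delete the products of distinct neurons in the same bin. The resulting law $\pi$ has the form (11). By Lemma 3, it is the law of $N$ consecutive bins of a stationary network.

Each residue modulo $L$ occurs at most $M$ times among the lags $1,\dots,N-1$. The network's weights therefore satisfy

$$
\sum_{\ell,d}|\theta_\ell^{(c,d)}|\le J,\qquad |\theta_\ell^{(c,d)}|\le J/M=JL/N.
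$$

By (2) and the monotonicity of $\rho$, we have $JL/N\le\rho_N$ for infinitely many $M$. For those $M$, the network belongs to $\mathcal G_J$.

The deleted terms have total absolute value at most $NC^2J/M=LC^2J$. Hence $\pi/\tilde\pi$ is bounded uniformly in $M$.

*The limit $M\to\infty$.* The array $\bar s$ takes $(M+1)^{LC}$ values. By Stirling's formula, $\tilde\pi(\bar s=s)$ is proportional to $\exp(M\mathcal F(s)+O(\log M))$, uniformly in $s$. So the distance from $\bar s$ to the maximizers of $\mathcal F$ tends to zero in $\tilde\pi$-probability.

Given $\bar s=s$, the law $\tilde\pi$ is that of independent Bernoulli variables with $L$-periodic means $(\mathbf 1+s)/2$, conditioned on their class sums. The conditioning event has probability at least $(M+1)^{-LC}$.

Let $Q_s$ be the law of $T$ consecutive bins under this Bernoulli law, started at a uniform position in $\mathbb Z_L$. Before conditioning, the bounded differences inequality shows that the empirical law of the cyclic $T$-blocks is within any fixed distance of $Q_s$, except with probability exponentially small in $M$, uniformly in $s$. The same therefore holds after conditioning.

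Both concentration statements pass to $\pi$, because $\pi/\tilde\pi$ is bounded. By rotation invariance, the network's law on $T$ bins is the expected empirical block law under $\pi$. Also, $Q_s$ is unchanged by rotating $s$, and $\mathrm{TV}(Q_s,Q_{s'})\le TC\|s-s'\|_\infty$. The network's law on $T$ bins is thus within $\epsilon+o(1)$ of $Q_{m(2z-\mathbf 1)}$.

The latter is the block law of $z$ passed through the channel (6), with $m$ in place of $m_J$. By Lemma 4(a), it is within $\epsilon$ of the block law of $\xi$ passed through the same channel. Finally, $m_{4\beta}\to m_J$ as $\beta\uparrow J/4$. Since $T$ and $\epsilon$ were arbitrary, the theorem follows. ∎

#### F. Remaining proofs

*Proof of Theorem 1(ii).* Take the $\xi_t$ independent with common law $Q$. The process (6) is then independent across bins, and (10) gives

$$
K_S=K_S^{(k)}=m_J^r\,|\kappa_S(Q)|.
$$

By continuity, $|\kappa_S(Q)|$ takes every value in $[0,a_r]$. By Theorem 2, the rejection probability under this process of any test based on $T$ bins is a limit of null rejection probabilities. It is therefore at most $\alpha$. ∎

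*Proof of Theorem 1(iii).* Apply Theorem 2 to the preceding process with $|\kappa_S(Q)|=a_r$. Continuity of $K_S^{(k)}$ gives the lower bound for every $k$.

For the upper bound, let $T\to\infty$ in Lemma 2 and use the ergodicity of each network:

$$
\sup_{\mathcal G_J}K_S^{(k)}\le a_rD_{j+1}^r+(r+2)r\,\delta_{j,k}.
$$

Now let $k\to\infty$, and then $j\to\infty$. ∎

*Proof of Corollary 1.* As $J\to\infty$ we have $m_J\to1$, so the process (6) converges in law to $\xi$. ∎

*Proof of Corollary 2.* Take $z$ and $H$ from Lemma 4. For $\gamma>0$, let $P_\gamma$ maximize the entropy rate minus $\gamma\,\mathbb EH(\mathbf n_1,\dots,\mathbf n_L)$ over stationary laws. A maximizer exists by compactness and upper semicontinuity of the entropy rate.

The periodic process generated by $z$ has zero entropy rate and zero energy. Comparison with it gives $\mathbb E_{P_\gamma}H\le(C\log2)/\gamma$. Under any limit point as $\gamma\to\infty$, every window of length $L$ is therefore a rotation of $z$.

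All rotations have the same spike count for each neuron, so $\mathbf n_{t+L}=\mathbf n_t$. By stationarity, the limit is the periodic process generated by $z$ with uniform phase. Lemma 4(a) completes the proof. ∎
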